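# Transfer Learning with a Convex Penalty Is Exactly Gaussian Denoising: An Identity Behind the Gaussian Min-Max Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transfer learning with Gaussian inputs, where the target model is trained with a convex penalty that ties it to a pretrained source model. High-dimensional theory approximates such estimators by the output of a Gaussian denoising problem. We show that an exact identity underlies this approximation. For the squared loss, the learned model has exactly the distribution of a denoiser output once the number of samples is randomized by an explicit amount of order $\sqrt n$. This holds in every dimension, for every input covariance, source model and task relation. For a fixed number of samples, the likelihood ratio between the two distributions is at most $\sqrt{4\pi n}$. Two consequences are simultaneous confidence sets that need no sparsity, and a test error formula for general convex penalties with the optimal $n^{-1/2}$ accuracy in the proportional regime. We then treat general convex losses. Whereas the convex Gaussian min-max theorem is an inequality between optimal values, we prove an equality between the laws of the solutions, with an explicit likelihood ratio.

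## 1. Introduction

Modern predictors often have more parameters than training examples, so their generalization depends on what guides the learning besides the data. In *transfer learning*, this guide is a model that was trained on a related source task. A common implementation penalizes the deviation of the target model from the source model. The penalty may be quadratic [10], or may favor a sparse correction [4, 16].

Dar, LeJeune and Baraniuk [10] analyze the quadratic penalty for linear regression with Gaussian inputs. They derive its asymptotic test error, show that it can win or lose against ridge regression, and propose other penalties and task relations for future study. Boharon and Dar [7] extend the analysis to several pretrained models. Both works rely on the closed form of the estimator.

Without a closed form, the standard tool is the *convex Gaussian min-max theorem* (CGMT), which Stojnic [23] and Thrampoulidis, Oymak and Hassibi [25] developed from Gordon's inequality [13]. It compares the optimal value of the training problem with that of an auxiliary denoising problem. To learn about the solution, one must show that moving away from it has a noticeable cost. Miolane and Montanari [22] and Celentano, Montanari and Wei [8] do this for the Lasso, Loureiro et al. [17] for general losses under regularity conditions, and Han [14] for convex constraints. These results control stable summaries such as Lipschitz functions of the solution, and the accuracy in [8, 17] is of order $n^{-1/4}$. Other methods go further in particular directions. Cheng and Montanari [9] give dimension-free bounds for ridge regression. Bellec and Zhang [6] prove asymptotic normality of a linear functional of a debiased convex estimator. We are not aware of a result that identifies the full finite-sample law of the estimator, or compares it with the denoiser on arbitrary events.

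In this paper we provide such a result, for general convex penalties and losses. The closest exact results that we know are geometric. The conic kinematic and Steiner formulas [1, 21] express both the feasibility of a Gaussian linear system over a cone and the length of a projected Gaussian vector through the same intrinsic volumes. Taylor's Gaussian kinematic formula [24] is of a similar nature. Our identities concern the location of the solution.

Our proofs combine two known ideas. The first is the Kac–Rice change of variables. Zhou [26] uses a change of variables for the Lasso with fixed inputs, and Maillard, Ben Arous and Biroli [18] and Asgari, Montanari and Saeed [2] use the Kac–Rice formula to study empirical risks on the exponential scale. The second is that certain expected determinants can be computed exactly [12, 19]. In particular, Dereziński, Liang and Mahoney [11] use a Poisson number of samples to commute expectation and determinant, and obtain exact least squares formulas for a surrogate, non-i.i.d. design. In our setting, convexity makes the solution of the regularized optimality equations unique and their Jacobian determinant positive. The two ideas then give identities for the true i.i.d. design.

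### 1.1. Summary of the Main Results

1. **Regression is exactly denoising.** With the squared loss and a slightly random sample size, the learned model has the law of a denoiser output. With a fixed sample size, no event is more than $\sqrt{4\pi n}$ times as likely as it is for the denoiser (Theorem 3.1).

2. **Simultaneous inference.** With the random sample size, the entire $d$-dimensional normalized debiased error is exactly Gaussian. This gives finite-sample confidence sets for all coordinates at once (Corollary 3.2).

3. **The test error for a general convex penalty.** Two scalar equations predict the test error with an explicit error bound. Smoothness, strong convexity and bounds on condition numbers are not needed (Theorem 4.1).

4. **An exact Gaussian min-max theorem.** The law of the solution of a smooth, strongly convex–concave Gaussian saddle problem is an explicit reweighting of the law of the auxiliary solution (Theorem 5.1). Without these regularity conditions, all events still transfer up to a polynomial factor (Corollary 5.2).

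The Gaussian distribution of the target inputs is essential to our proofs. For general losses we prove the identity and the comparison of events, but we do not derive a counterpart of Theorem 4.1.

### 1.2. Paper Organization

Section 2 defines the learning problem. Section 3 presents the exact law for the squared loss, and Section 4 applies it to the test error. Section 5 treats general losses, and Section 6 concludes. All proofs are in Appendices A–D.

## 2. Problem Settings: A Pretrained Model and a Target Regression Task

### 2.1. Source Task: An Arbitrary Pretrained Model

The source task supplies a parameter vector $\widehat\theta$. In [10], it is the minimum-norm least squares estimate of $\theta=H\beta+\eta$, where $\beta$ is the target parameter, $H$ is a matrix and $\eta$ is noise. We only require that $(\beta,\widehat\theta)$ be independent of the target inputs and noise, and we condition on this pair throughout. The source data, source algorithm and task relation are otherwise arbitrary.

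### 2.2. Target Task: Data Model and Transfer Penalty

**Assumption 1.** The target samples are i.i.d. copies of $(x,y)$, where
$$y=x^T\beta+\epsilon,\qquad x\sim\mathcal N(0,\Sigma),\qquad \epsilon\sim\mathcal N(0,\sigma^2).$$
Here $x\in\mathbb R^d$ and $\epsilon$ are independent, $\Sigma\succ0$ and $\sigma>0$.

From now on, $X\in\mathbb R^{n\times d}$ and $y,\epsilon\in\mathbb R^n$ collect the first $n$ samples. The test error of a parameter vector $b$ is
$$\mathcal E(b)=\sigma^2+\|b-\beta\|_\Sigma^2,\qquad \|v\|_\Sigma^2=v^T\Sigma v .$$
The learned model is
$$\widehat\beta_n=\arg\min_{b\in\mathbb R^d}\ \tfrac12\|y-Xb\|^2+R(b),\tag{2.1}$$
where the penalty $R$ may depend on $\widehat\theta$.

**Assumption 2.** The function $R:\mathbb R^d\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and has exactly one minimizer $b_0$.

The method of [10] is $R(b)=\frac{n\alpha}{2}\|\widetilde Hb-\widehat\theta\|^2$, with $\alpha>0$ and an invertible $\widetilde H$. Assumption 2 also covers any norm of $\widetilde Hb-\widehat\theta$, and any closed convex penalty or constraint combined with a ridge term. Penalties that ignore $\widehat\theta$, such as the Lasso, describe learning from scratch.

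Such an $R$ has bounded sublevel sets, so (2.1) has a minimizer. If there are several, we take the one of least norm. We set $\widehat\beta_0=b_0$. For $n\ge1$, the residual $r=y-X\widehat\beta_n$ is almost surely nonzero. Indeed, $r=0$ would force $\widehat\beta_n=b_0$ and hence $y=Xb_0$.

## 3. Squared Loss: Exact Equivalence to Gaussian Denoising

### 3.1. The Denoising Problem

Fix $p>0$, which plays the role of $\sqrt n$. For $\bar g=(g_0,g)\in\mathbb R\times\mathbb R^d$, define
$$\ell(b)=p\sqrt{\mathcal E(b)}+\sigma g_0-g^T\Sigma^{1/2}(b-\beta),\qquad
D_p(\bar g)=\arg\min_b\ \tfrac12\ell(b)_+^2+R(b).\tag{3.1}$$
This is the auxiliary problem of the CGMT, with the constant $p$ in place of a $\chi_n$ variable.

Let $\mathcal H=\{\bar g:\ell(b_0)>0\}$. This half-space has standard Gaussian measure $\Phi(p)$, where $\Phi$ is the normal distribution function. Outside $\mathcal H$, the minimizer in (3.1) is $b_0$. Inside $\mathcal H$, every minimizer has $\ell>0$, and the minimizer is unique because $\ell$ is strictly convex. In this case $b=D_p(\bar g)$ satisfies
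$$b=\operatorname{prox}_\zeta\!\Big(\beta+\frac{\sqrt{\mathcal E(b)}}{p}\,\Sigma^{-1/2}g\Big),\qquad
\operatorname{prox}_\zeta(u)=\arg\min_{b'}\ \frac\zeta2\|b'-u\|_\Sigma^2+R(b'),$$
where
$$\zeta=\zeta(\bar g)=\frac{p\,\ell(b)_+}{\sqrt{\mathcal E(b)}}.\tag{3.2}$$
Thus $D_p$ denoises one Gaussian observation of $\beta$, with a self-consistent noise level and penalty strength.

### 3.2. The Exact Law of the Learned Model

For $n\geq1$, define $\bar g^{(n)}=(g_0^{(n)},g^{(n)})$ from the regression problem by
$$g_0^{(n)}=\frac{\epsilon^Tr}{\sigma\|r\|}-\frac{p\,\sigma}{\sqrt{\mathcal E(\widehat\beta_n)}},\qquad
g^{(n)}=\frac{\Sigma^{-1/2}X^Tr}{\|r\|}+\frac{p\,\Sigma^{1/2}(\widehat\beta_n-\beta)}{\sqrt{\mathcal E(\widehat\beta_n)}}.\tag{3.3}$$
The vector $g^{(n)}$ is a normalized debiased error, in the spirit of [6, 15]. For $n=0$, let $\bar g^{(0)}$ be a standard Gaussian vector conditioned to lie outside $\mathcal H$.

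Next, we define a random sample size $N$, independent of the data. Draw $Z\sim\mathcal N(p,1)$. Set $N=0$ if $Z\le0$, and otherwise draw $N-1\sim\mathrm{Poisson}(pZ)$. For large $p$, the mean of $N$ is about $p^2$ and its standard deviation is about $\sqrt2\,p$. We show in Appendix B that
$$\nu_n:=\mathbb P(N=n)=\frac{p^{\,n-1}e^{-p^2/2}}{2^{(n+1)/2}\,\Gamma\big(\frac{n+1}2\big)},\qquad n\ge1.\tag{3.4}$$

**Theorem 3.1.** *Under Assumptions 1–2, let $\bar g\sim\mathcal N(0,I_{d+1})$.*

*(i) For every $n\geq0$ and $p>0$, we have $\widehat\beta_n=D_p(\bar g^{(n)})$ almost surely.*

*(ii) For every $p>0$,*
$$\bar g^{(N)}\sim\mathcal N(0,I_{d+1}),\qquad\text{and hence}\qquad \widehat\beta_N\overset{d}{=}D_p(\bar g).\tag{3.5}$$

*(iii) For $n\ge1$ and $p=\sqrt n$, the law of $\bar g^{(n)}$ has a density with respect to $\mathcal N(0,I_{d+1})$ that is at most*
$$\min\Big\{\sqrt{4\pi n},\ \pi\sqrt{\frac{n}{2\zeta(\bar g)}}\Big\}.\tag{3.6}$$

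*(iv) Suppose that $R$ is $C^2$ and strongly convex. For $\bar g\in\mathcal H$ and $b=D_p(\bar g)$, define $c_k\geq0$ by*
$$\sum_kc_kt^k=\det\Big(\nabla^2R(b)+\nabla\ell(b)\nabla\ell(b)^T+t\Big[\Sigma-\frac{\Sigma(b-\beta)(b-\beta)^T\Sigma}{\mathcal E(b)}\Big]\Big).\tag{3.7}$$
*Given $\bar g$, let $\mathbb P(K=k)\propto c_k\zeta^k$, and let $K'\sim\mathrm{Poisson}(\zeta)$ be independent of $K$. For all $n\geq1$ and $p>0$, the density of $\bar g^{(n)}$ with respect to $\mathcal N(0,I_{d+1})$ equals*
$$\nu_n^{-1}\,\mathbb P(K+K'=n-1\mid\bar g)\,\mathbf 1_{\mathcal H}(\bar g).\tag{3.8}$$

Theorem 3.1 is proved in Appendix B. By (iv), regression with $n$ samples is the denoising problem conditioned on a single integer equation. Here $K$ is a randomized count of degrees of freedom, and $K+K'=n-1$ is the exact form of the familiar asymptotic relation $\mathrm{df}+\zeta\approx n$.

Part (iii) applies to all events, including those defined by the support of the estimator, its largest coordinate error, or a rare failure. The bound (3.6) is a constant wherever $\zeta$ is of order $n$.

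### 3.3. Transfer Learning versus Learning from Scratch

By (3.5),
$$\mathbb E\,\mathcal E(\widehat\beta_N)=\mathbb E\,\mathcal E(D_p(\bar g))$$
for every penalty that satisfies Assumption 2. At the sample size $N$, transfer therefore improves on learning from scratch if and only if it does so in the denoising problem. The same holds for any other performance measure of the estimator.

The denoiser also determines each fixed sample size. For any Borel set $A$, (3.4) and (3.5) give
$$e^{p^2/2}\Big[\mathbb P\big(D_p(\bar g)\in A\big)-\Phi(-p)\mathbf 1_A(b_0)\Big]=\sum_{n\ge1}\frac{\mathbb P(\widehat\beta_n\in A)}{2^{(n+1)/2}\,\Gamma\big(\frac{n+1}2\big)}\;p^{\,n-1}.$$
In other words, the denoising problem is a generating function for the whole learning curve.

### 3.4. Simultaneous Inference without Sparsity

A natural question in transfer learning is which coordinates of the pretrained model are wrong for the target task. Answering it requires inference on all coordinates together.

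Suppose that $\Sigma$ is known, and that we have $n$ training samples and $m$ held-out samples. Choose $p=\sqrt n-u>0$ with $u>0$, and draw $N$. If $1\le N\le n$, train on the first $N$ samples. Otherwise, count the procedure as failed. The held-out sum of squared errors, divided by $\mathcal E(\widehat\beta_N)$, is exactly $\chi^2_m$. It thus gives an interval $I$ that contains $\sqrt{\mathcal E(\widehat\beta_N)}$ with any prescribed probability $1-\delta'$.

**Corollary 3.2.** *Let $S\subset\mathbb R^d$ be a closed set with probability at least $1-\delta$ under $\mathcal N(0,\Sigma^{-1})$. Under Assumptions 1–2, the set*
$$\Big\{\widehat\beta_N+\frac ap\Big(\frac{\Sigma^{-1}X^Tr}{\|r\|}-\xi\Big):\ a\in I,\ \xi\in S\Big\}$$
*contains $\beta$ with probability at least $1-\delta-\delta'-e^{-u^2/2}-e^{-p^2/2}$.*

The proof is in Appendix B.4. Taking $S$ to be a box gives simultaneous intervals, for any $d$ and however poor the source model is. For fixed $u$, only a fraction of order $n^{-1/2}$ of the training samples is discarded.

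## 4. The Test Error: Analysis for $R$ and $\Sigma$ of General Forms

We now fix $n$, set $p=\sqrt n$, and replace the two self-consistent scalars of Section 3.1 by deterministic ones. For $\tau,\zeta_*>0$ and $g\sim\mathcal N(0,I_d)$, let
$$b_*(g)=\operatorname{prox}_{\zeta_*}\!\Big(\beta+\frac\tau{\sqrt n}\Sigma^{-1/2}g\Big).$$
The usual fixed-point equations (see, e.g., [8, 22]) are
$$\tau^2=\mathbb E\,\mathcal E(b_*(g)),\qquad
\zeta_*=n-\frac{\sqrt n}{\tau}\,\mathbb E\big[g^T\Sigma^{1/2}(b_*(g)-\beta)\big].\tag{4.1}$$

**Theorem 4.1.** *Under Assumptions 1–2, (4.1) has a solution with $\tau,\zeta_*>0$. For any such solution, put $\kappa=\tau/\sigma$ and*
$$\varepsilon(t)=\frac{\kappa^2t}{\sqrt n}+\frac{\kappa t}{\sqrt{\zeta_*+t\sqrt n}} .$$
*There are universal constants $c,C>0$ with the following property. If $t\ge\sqrt{\log(3+2d/n)}$ and $\varepsilon(t)\le c$, then with probability at least $1-18\sqrt n\,e^{-t^2}$,*
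$$\Big|\frac{\mathcal E(\widehat\beta_n)}{\tau^2}-1\Big|+\frac{\|\widehat\beta_n-b_*(g^{(n)})\|_\Sigma}{\tau}\le C\varepsilon(t).\tag{4.2}$$
*Moreover, along any sequence of problems with $n\to\infty$ in which $d/n$, $\kappa$ and $n/\zeta_*$ stay bounded, the left side of (4.2) is $O_{\mathbb P}(n^{-1/2})$.*

Theorem 4.1 is proved in Appendix C. The penalty and covariance enter the bound only through $\kappa$ and $\zeta_*$, and the dimension enters only through a logarithm. Even as $\zeta_*\to0$, where the model approaches interpolation, the accuracy for bounded $\kappa$ is $n^{-1/4}$ up to logarithms.

The order $n^{-1/2}$ cannot be improved. As a ridge penalty vanishes with $d=n/2$, the ratio $\mathcal E(\widehat\beta_n)/\sigma^2$ tends in law to $1+\chi_d^2/\chi^2_{n-d+1}$ with independent chi-squares, and this fluctuates at that order.

As an example, consider the penalty of [10]. Put $W=\widetilde H^{-T}\Sigma\widetilde H^{-1}$ and $c_*=\zeta_*/n$. Then (4.1) becomes
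$$\frac1{c_*}-1=\frac1n\operatorname{Tr}\big\{W(c_*W+\alpha I)^{-1}\big\},\qquad
\tau^2=\frac{\sigma^2+\alpha^2\big\|W^{1/2}(c_*W+\alpha I)^{-1}(\widehat\theta-\widetilde H\beta)\big\|^2}{1-\frac1n\operatorname{Tr}\{c_*^2W^2(c_*W+\alpha I)^{-2}\}}.$$
This is the counterpart of the asymptotic formula in [10] for a given pair $(\beta,\widehat\theta)$. It needs no prior on $\beta$ and no model of the source task.

## 5. General Loss: An Exact Gaussian Min-Max Theorem

### 5.1. The Primary and Auxiliary Problems

Let $G\in\mathbb R^{n\times d}$, $g\in\mathbb R^d$ and $h\in\mathbb R^n$ have independent standard Gaussian entries. For a convex–concave function $\Psi$, the CGMT compares the min-max values of
$$\alpha^TGw+\Psi(w,\alpha)\qquad\text{and}\qquad A(w,\alpha)+\Psi(w,\alpha),$$
where $w\in\mathbb R^d$, $\alpha\in\mathbb R^n$ now denotes the dual vector, and
$$A(w,\alpha)=\|w\|\,h^T\alpha-\|\alpha\|\,g^Tw.$$

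We work with the optimality conditions and allow additional variables $s$. Write $x=(w,\alpha,s)$, and let $T$ be a monotone operator in $x$, such as $(\nabla_w\Psi,-\nabla_\alpha\Psi)$. Both problems take the form
$$0\in T(x)+(u,-v,0),\tag{5.1}$$
with
$$\text{primary: }(u,v)=(G^T\alpha,\ Gw),\qquad\quad\text{auxiliary: }(u,v)=(\nabla_wA,\ \nabla_\alpha A).$$
We record a solution as the triple $(x,u,v)$.

First let $T$ be $C^1$ and strongly monotone. The primary problem then has a unique solution $Y$. The function $A$ is convex–concave on the convex set
$$O=\{x:\ h^T\alpha>0,\ g^Tw>0\},$$
so the auxiliary problem has at most one solution $\widetilde Y$ with $x\in O$. At that solution, put
$$e=\frac w{\|w\|},\qquad f=\frac\alpha{\|\alpha\|},\qquad p=h^Tf,\qquad q=g^Te,\qquad G_0=he^T-fg^T .$$
Let $\mathsf S(G_0)$ be the skew-symmetric matrix of the map $x\mapsto(G_0^T\alpha,-G_0w,0)$. Define $c_{kl}\ge0$ by
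$$\sum_{k,l}c_{kl}\,t_1^kt_2^l=\det\Big(T'(x)+\mathsf S(G_0)+\operatorname{diag}\big(t_1(I-ee^T),\ t_2(I-ff^T),\ 0\big)\Big).\tag{5.2}$$
Finally, let
$$\Lambda=\frac{\sum_kc_{kk}(pq)^k}{\sum_{k,l}c_{kl}\,\zeta_1^k\zeta_2^l},\qquad \zeta_1=\frac{p\|\alpha\|}{\|w\|},\qquad\zeta_2=\frac{q\|w\|}{\|\alpha\|}.\tag{5.3}$$
Since $\zeta_1\zeta_2=pq$, we have $0\le\Lambda\le1$. It is the probability that two randomized counts of degrees of freedom agree, one among the parameters and one among the samples.

### 5.2. The Identity and the Comparison of Events

**Theorem 5.1.** *Let $T$ be $C^1$ and strongly monotone. For every Borel function $\varphi\ge0$ that vanishes when $w=0$ or $\alpha=0$,*
$$\mathbb E\,\varphi(Y)=\sqrt{2\pi}\ \mathbb E\big[(p+q)\,\Lambda\,\varphi(\widetilde Y)\big].\tag{5.4}$$
*The integrand on the right is zero when the auxiliary problem has no solution in $O$.*

The bound $(p+q)\Lambda\le\|h\|+\|g\|$ does not depend on $T$, so it survives the removal of all regularity conditions.

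**Corollary 5.2.** *Let $T$ be any maximal monotone operator. Let $Y$ be the primary solution with least $\|x\|$, when a solution exists. Let $\mathcal A$ be a Borel set of triples with $w\ne0$ and $\alpha\ne0$. Let $Q$ be the probability that the auxiliary problem has a solution in $\mathcal A$ with $h^T\alpha\geq0$ and $g^Tw\ge0$. Then*
$$\mathbb P(Y\text{ exists and lies in }\mathcal A)\le\sqrt{2\pi}\;Q\,\Big(\sqrt n+\sqrt d+2\sqrt{\log(1/Q)}\Big),$$
*where the right side is zero if $Q=0$.*

Both results are proved in Appendix D. In contrast to the CGMT, no gap in the objective value is needed to exclude a set $\mathcal A$.

### 5.3. Transfer Learning with a General Loss

Suppose that the labels depend on $X$ only through $X\beta$ and independent noise, as in logistic or robust regression. Consider minimizing $\mathcal L(Xb)+R(b)$, where $\mathcal L$ is a finite convex loss that depends on the labels.

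Split $\Sigma^{1/2}b$ into its coordinate $s$ along $\Sigma^{1/2}\beta$ and its orthogonal part $w$. Then $Xb=s\xi+Gw$, where $G$ is an $n\times(d-1)$ standard Gaussian matrix independent of $(\xi,y)$. Write $R$ in the coordinates $(w,s)$, and let $\mathcal L^*$ be the convex conjugate of $\mathcal L$. The optimality conditions are
$$0\in\partial R(w,s)+(G^T\alpha,\ \xi^T\alpha),\qquad 0\in\partial\mathcal L^*(\alpha)-s\xi-Gw .$$
Given $(\xi,y)$, these have the form (5.1) with a maximal monotone $T$, so Corollary 5.2 applies. At an auxiliary solution in $O$, the parameter vector is a proximal point of $R$ at a multiple of the signal plus a multiple of $g$. The fitted values are a proximal point of $\mathcal L$ at $s\xi+\|w\|h$. Thus statements about both the parameters and the fitted values transfer from a pair of denoisers.

## 6. Conclusions

We have shown that the link between convex learning with Gaussian inputs and Gaussian denoising is an identity at finite sample size. For transfer learning, it reduces the comparison of penalties, source models and task relations to a denoising problem. It also gives sharp test error estimates and simultaneous inference. Future work may use the explicit likelihood ratios to derive limit laws for the fluctuations of the test error, and may examine which consequences persist for non-Gaussian inputs.

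## Appendix A. Two Auxiliary Lemmas

The first lemma is a form of the Kac–Rice formula that needs no nondegeneracy of the random field. Let $\rho_\delta$ be the density of $\mathcal N(0,\delta I)$.

**Lemma A.1.** *Let $O\subset\mathbb R^m$ be a random open set, and let $F:O\to\mathbb R^m$ be a random injective $C^1$ map with $\det F'>0$. Let $\psi$ be a random continuous function with compact support in $O$ and $\mathbb E\sup|\psi|<\infty$. Assume that these objects are jointly measurable. Let $\hat x$ be the zero of $F$, with $\psi(\hat x)=0$ if there is none. Then*
$$\mathbb E\,\psi(\hat x)=\lim_{\delta\downarrow0}\int\mathbb E\big[\rho_\delta(F(x))\,\det F'(x)\,\psi(x)\big]\,dx,$$
*where the integrand is zero for $x\notin O$.*

*Proof.* The map $F$ is a diffeomorphism onto an open set. Hence $\psi\circ F^{-1}$, extended by zero, is continuous on $\mathbb R^m$. By a change of variables,
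$$\int\rho_\delta(F(x))\det F'(x)\,\psi(x)\,dx=\int\rho_\delta(y)\,\psi(F^{-1}(y))\,dy .$$
The right side tends to $\psi(\hat x)$ and is bounded by $\sup|\psi|$. Dominated convergence and Fubini's theorem finish the proof. ∎

For a maximal monotone $T$, let $T_\mu=(I-(I+\mu T)^{-1})/\mu$ be its Yosida approximation. It is monotone and $1/\mu$-Lipschitz, and
$$T_\mu(x)=y\iff y\in T(x-\mu y).\tag{A.1}$$
Convolve $T_\mu$ with a smooth probability density supported in the ball of radius $\mu^2$. This changes its values by at most $\mu$. Then add $\eta I$, and call the result $T_{\mu,\eta}$. This map is smooth and strongly monotone. It is a gradient if $T$ is a subdifferential.

**Lemma A.2.** *Let $F_0:\mathbb R^m\to\mathbb R^m$ be continuous and monotone, and suppose that $T+F_0$ has a zero. As $\mu\downarrow0$ and then $\eta\downarrow0$, the zero of $T_{\mu,\eta}+F_0$ tends to the least-norm zero of $T+F_0$.*

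*Proof.* The operator $T+F_0$ is maximal monotone. So there is a unique $x_\eta$ with $y_\eta:=-F_0(x_\eta)-\eta x_\eta\in T(x_\eta)$. By (A.1), $T_\mu(x_\eta+\mu y_\eta)=y_\eta$. The value of $T_{\mu,\eta}+F_0$ at $x_\eta+\mu y_\eta$ therefore tends to zero with $\mu$. By $\eta$-strong monotonicity, the zero of this map tends to $x_\eta$. Finally, if a maximal monotone operator $M$ has a zero, then the zero of $M+\eta I$ tends to the least-norm zero of $M$ as $\eta\downarrow0$ [5, Chapter 23]. ∎

## Appendix B. Proofs for Section 3

In Appendices B and C we write
$$G=[\,\epsilon/\sigma,\ X\Sigma^{-1/2}\,],\qquad w=w(b)=\big(\sigma,\ \Sigma^{1/2}(\beta-b)\big),\qquad a=\|w\|,\qquad e=w/a .$$
Then $G$ is an $n\times(d+1)$ standard Gaussian matrix, and
$$y-Xb=Gw,\qquad \mathcal E(b)=a^2,\qquad \ell(b)=pa+\bar g^Tw .$$
Let $J$ be the constant derivative of $w(b)$, and let $P=I-ee^T$. The matrix $J^TPJ$ is the bracketed matrix in (3.7). It is positive definite because $\sigma>0$.

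### B.1. Proof of Theorem 3.1(i)

When $Gw\ne0$, put
$$m=\frac{G^TGw}{\|Gw\|},\qquad \bar g_G(b)=m-pe .$$
Then $\bar g^{(n)}=\bar g_G(\widehat\beta_n)$. For the choice $\bar g=\bar g_G(b)$, we have $\ell(b)=\|Gw\|$ and $\ell(b)\nabla\ell(b)=J^TG^TGw$. So the smooth terms in (2.1) and (3.1) have the same gradient at $b$. Taking $b=\widehat\beta_n$ shows that $\widehat\beta_n$ satisfies the optimality condition of (3.1). The case $n=0$ holds by definition. ∎

### B.2. Proof of Theorem 3.1(iv)

Let $\phi$ be the standard normal density and $f_n$ the $\chi_n$ density. Let $\nu_n$ be given by the formula in (3.4). The duplication formula $\Gamma(\frac n2)\Gamma(\frac{n+1}2)=2^{1-n}\sqrt\pi\,(n-1)!$ yields
$$\nu_nf_n(z)=\phi(z-p)\,e^{-pz}\frac{(pz)^{n-1}}{(n-1)!},\qquad z>0.\tag{B.1}$$
Integrating over $z$ proves (3.4).

We now fix $b$ and compute the gradient $F$ and the Hessian $F'$ of each objective at $b$.

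*Regression.* Put $z=\|Ge\|$. Since $Ge$ and $GP$ are independent,
$$m=ze+m_\perp,\qquad G^TG=mm^T+V .$$
Here $z\sim\chi_n$, $m_\perp\sim\mathcal N(0,P)$, and $V$ is a Wishart matrix with $n-1$ degrees of freedom and scale $P$. These three variables are independent. Thus
$$F=\nabla R+az\,J^Tm,\qquad F'=M+J^TVJ,\qquad M:=\nabla^2R+J^Tmm^TJ .\tag{B.2}$$

*Denoising.* Put $m=\bar g+pe=ze+m_\perp$. Now $z\sim\mathcal N(p,1)$ and $m_\perp\sim\mathcal N(0,P)$ are independent, and $\ell(b)=az$. On $\{z>0\}$,
$$F=\nabla R+az\,J^Tm,\qquad F'=M+\zeta J^TPJ,\qquad\zeta=pz .\tag{B.3}$$

In both problems, the gradient and the matrix $M$ are the same functions of $(b,z,m_\perp)$. Write $\det(M+tJ^TPJ)=\sum_kc_kt^k$, as in (3.7). The coefficients are nonnegative because both matrices are positive definite. We claim that
$$\mathbb E_V\det(M+J^TVJ)=\sum_{k\le n-1}c_k\frac{(n-1)!}{(n-1-k)!}.\tag{B.4}$$
By a congruence, it suffices to consider $J^TPJ=I$. By the Cauchy–Binet formula, a $k\times k$ minor of $J^TVJ$ then has mean $k!\binom{n-1}{k}$ if it is principal, and mean zero otherwise. Expanding the determinant of the sum in complementary minors gives (B.4).

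Multiplying (B.1) by (B.4) gives the central identity
$$\nu_nf_n(z)\,\mathbb E_V\det(M+J^TVJ)=\phi(z-p)\,\det(M+\zeta J^TPJ)\,\lambda_n,\tag{B.5}$$
where
$$\lambda_n=\lambda_n(b,\bar g)=\sum_{k\le n-1}\frac{c_k\zeta^k}{\sum_jc_j\zeta^j}\cdot\frac{e^{-\zeta}\zeta^{\,n-1-k}}{(n-1-k)!}=\mathbb P(K+K'=n-1).$$

Let $\varphi(b,\bar g)$ be continuous with compact support in $\{(b,\bar g):\ell(b)>0\}$. We apply Lemma A.1 twice:

- to the regression gradient, with $O=\{b:Gw\neq0\}$ and $\psi(b)=\nu_n\,\varphi(b,\bar g_G(b))$;
- to the denoising gradient, with $O=\{b:\ell(b)>0\}$ and $\psi(b)=\lambda_n(b,\bar g)\,\varphi(b,\bar g)$.

Both gradients are injective by strong convexity. Both functions $\psi$ have compact support in $O$; in the first case this uses $\ell(b)=\|Gw\|$. The second argument of $\varphi$ is $m-pe$ in both cases. By (B.2), (B.3) and (B.5), the two expectations under the integral in Lemma A.1 are equal for every $b$ and $\delta$. Hence
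$$\nu_n\,\mathbb E\,\varphi(\widehat\beta_n,\bar g^{(n)})=\mathbb E\big[\lambda_n(D_p(\bar g),\bar g)\,\varphi(D_p(\bar g),\bar g)\,\mathbf 1_{\mathcal H}(\bar g)\big].$$
Such functions $\varphi$ determine finite measures on $\{\ell>0\}$, and both measures are carried by this set. This proves (3.8). ∎

### B.3. Proof of Theorem 3.1(ii)–(iii)

First let $R$ be $C^2$ and strongly convex. Since $\sum_{n\ge1}\lambda_n=1$, part (iv) gives, for bounded continuous $\varphi$,
$$\sum_{n\ge1}\nu_n\,\mathbb E\,\varphi(\bar g^{(n)})=\mathbb E\big[\varphi(\bar g)\mathbf 1_{\mathcal H}(\bar g)\big].\tag{B.6}$$
Fourier inversion and the bound $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ give
$$\lambda_n\le\max_j\mathbb P(K'=j)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\zeta(1-\cos t)}\,dt\le\sqrt{\frac\pi{8\zeta}} .$$
For $p=\sqrt n$, the Stirling bound $\Gamma(x+\frac12)\le\sqrt{2\pi}\,(x/e)^x$ at $x=n/2$ gives $\nu_n^{-1}\le\sqrt{4\pi n}$. Thus, for bounded continuous $\varphi\ge0$,
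$$\mathbb E\,\varphi(\bar g^{(n)})\le\mathbb E\Big[\varphi(\bar g)\min\Big\{\sqrt{4\pi n},\ \pi\sqrt{n/(2\zeta(\bar g))}\Big\}\Big].\tag{B.7}$$

For general $R$, apply Lemma A.2 to $T=\partial R$. Take $F_0$ to be, in turn, zero, the gradient of the squared loss, and the gradient of $\frac12\ell_+^2$. The smoothed versions of $b_0$, $\widehat\beta_n$ and $D_p(\bar g)$ then converge to the original ones. Consequently $\zeta(\bar g)$ converges, $\bar g^{(n)}$ converges because $r\neq0$, and $\mathbf 1_{\mathcal H}(\bar g)$ converges off a hyperplane. By dominated convergence, (B.6) and (B.7) hold for $R$.

Inequality (B.7) is (iii). Adding the term $N=0$, which has probability $\Phi(-p)$, to (B.6) gives (ii). ∎

### B.4. Proof of Corollary 3.2

On $\{N\geq1\}$, (3.3) can be rearranged as
$$\beta=\widehat\beta_N+\frac{\sqrt{\mathcal E(\widehat\beta_N)}}{p}\Big(\frac{\Sigma^{-1}X^Tr}{\|r\|}-\Sigma^{-1/2}g^{(N)}\Big).$$
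By (3.5), $\Sigma^{-1/2}g^{(N)}\in S$ with probability at least $1-\delta$. Also, $\mathbb P(N=0)\le e^{-p^2/2}$.

Next, $\nu_k$ is the $\chi^2_{k+1}$ density at $p^2$. Integration by parts gives $2\nu_k=\mathbb P(\chi_{k-1}\le p)-\mathbb P(\chi_{k+1}\le p)$ for $k\geq2$. Summing over $k>n$ and using the Chernoff bound, we get
$$\mathbb P(N>n)\le\mathbb P(\chi_n\le\sqrt n-u)\le e^{-u^2/2}.$$
A union bound completes the proof. ∎

## Appendix C. Proof of Theorem 4.1

### C.1. Existence of a Solution to (4.1)

We use a convex problem over functions of $g$, as in [8]. For square-integrable $b=b(g)$, let
$$\bar\ell(b)=p\sqrt{\mathbb E\,\mathcal E(b)}-\mathbb E\,g^T\Sigma^{1/2}(b-\beta),$$
and minimize $\frac12\bar\ell(b)_+^2+\mathbb ER(b)$. This functional is proper, convex and lower semicontinuous on $L^2$.

Since $R$ grows at least linearly, its sublevel sets are bounded in $L^1$. For $v=\Sigma^{1/2}(b-\beta)$ and a sufficiently large constant $C_1$, splitting according to $\|g\|\le C_1$ gives
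$$|\mathbb E\,g^Tv|\le C_1\|v\|_{L^1}+\tfrac p2\|v\|_{L^2}.$$
So the sublevel sets are also bounded in $L^2$, and a minimizer $b_*$ exists.

Put $\tau^2=\mathbb E\,\mathcal E(b_*)$. The optimality condition is
$$-\bar\ell(b_*)_+\Big(\frac p\tau\Sigma(b_*-\beta)-\Sigma^{1/2}g\Big)\in\partial R(b_*)\quad\text{almost surely}.$$
If $\bar\ell(b_*)\le0$, then $b_*=b_0$ and $\bar\ell(b_*)=p\tau>0$, a contradiction. Thus $\zeta_*=p\,\bar\ell(b_*)/\tau$ is positive, and $(\tau,\zeta_*)$ solves (4.1).

### C.2. A Nearby Approximate Solution

Let $\bar g$ be standard Gaussian, and note that $t>1$. The map $g\mapsto\Sigma^{1/2}b_*(g)$ is $(\tau/p)$-Lipschitz. Define
$$U_1(g)=\frac p\tau\sqrt{\mathcal E(b_*(g))},\qquad U_2(g)=\frac1\tau\,g^T\Sigma^{1/2}(b_*(g)-\beta).$$
The function $U_1$ is 1-Lipschitz and $\mathbb EU_1^2=p^2$, so $|\mathbb EU_1-p|\le1$. The Gaussian Poincaré inequality gives $\operatorname{Var}U_2\le2+2d/n$. By Cantelli's inequality, each of the closed sets $\{U_2\ge\mathbb EU_2-1\}$ and $\{U_2\le\mathbb EU_2+1\}$ has probability at least $(3+2d/n)^{-1}\ge e^{-t^2}$.

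By Gaussian concentration [3, 20], the mean distance from $g$ to each of these sets is at most $\sqrt2\,t$. Using concentration again, the following hold together with probability at least $1-5e^{-t^2}$:
$$|g_0|\le\sqrt2\,t,\qquad|U_1(g)-p|\le3t,\qquad g\text{ is within distance }3t\text{ of both sets}.\tag{C.1}$$

We work on this event. By the intermediate value theorem, there is a $g'$ with $\|g'-g\|\le3t$ and $|U_2(g')-\mathbb EU_2|\le1$. Let $w',a',e'$ correspond to $b'=b_*(g')$, and put
$$p'=U_1(g')=\frac{pa'}\tau,\qquad z'=\frac{\zeta_*}{p'},\qquad \bar g'=(0,g')+(p'-p)e' .$$
The optimality condition for $\operatorname{prox}_{\zeta_*}$ becomes
$$-a'z'J^T(\bar g'+pe')\in\partial R(b').\tag{C.2}$$

We have $|p'-p|\le6t\le p/2$ if $c$ is small. Hence
$$\kappa':=a'/\sigma\le\tfrac32\kappa,\qquad pz'\ge\tfrac23\zeta_* .$$
Define $\Delta=\bar g-\bar g'$ and $\gamma=z'-p-\bar g'^Te'$. Using $\zeta_*=p^2-p\,\mathbb EU_2$, we find
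$$\gamma=\frac p{p'}\big(U_2(g')-\mathbb EU_2\big)+\frac{p^2-p'^2}{p'} .$$
Thus $|\gamma|\le20t$ and $\|\Delta\|\le10t$. We write $t_1=30t$ for the sum of these bounds.

### C.3. Stability of the Denoiser

Let $w,a,e$ correspond to $b=D_p(\bar g)$, and put $z=(p+\bar g^Te)_+$, so that $\zeta(\bar g)=pz$. Then $-azJ^T(\bar g+pe)\in\partial R(b)$. By (C.2) and the monotonicity of $\partial R$,
$$\big\langle az(\bar g+pe)-a'z'(\bar g'+pe'),\ w-w'\big\rangle\le0 .\tag{C.3}$$

Put $\omega=\|e-e'\|$, $S=z+z'$ and $B=|az-a'z'|/\sqrt{aa'}$. The four inner products in (C.3) satisfy
$$z\langle\bar g+pe,e\rangle=z^2,\qquad \langle\bar g'+pe',e'\rangle=z'-\gamma,$$
$$\langle\bar g+pe,e'\rangle=z'-\gamma+\Delta^Te'-\tfrac p2\omega^2,\qquad
\langle\bar g'+pe',e\rangle\le z-\Delta^Te-\tfrac p2\omega^2 .$$
Substituting and dividing by $aa'$ gives
$$B^2+\tfrac p2S\omega^2\le\gamma\Big(\frac{z'a'}a-z\Big)+\Delta^T(ze'-z'e).\tag{C.4}$$

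The first coordinates of $e$ and $e'$ are $\sigma/a$ and $\sigma/a'$. Therefore
$$|a'/a-1|\le\kappa'\omega,\qquad |z-z'|\le B+S\kappa'\omega .\tag{C.5}$$
The second inequality follows from the first upon dividing $az-a'z'$ by $\max(a,a')$. Since $\kappa'\geq1$, (C.4) implies
$$B^2+\tfrac p2S\omega^2\le t_1\big(|z-z'|+S\kappa'\omega\big)\le t_1\big(B+2S\kappa'\omega\big).\tag{C.6}$$

We use $t_1B-B^2\le t_1^2/4$ in the last expression, or $|z-z'|\le S$ in the middle one. Solving the resulting quadratic inequalities gives
$$\omega\le\frac{4\kappa't_1}p+\min\Big\{\frac{t_1}{\sqrt{2pz'}},\ \sqrt{\frac{2t_1}p}\Big\},\qquad\text{so}\qquad\kappa'\omega\le C\varepsilon(t).$$
We also have
$$|a'/\tau-1|\le6t/p,\qquad \|w-w'\|\le|a-a'|+a'\omega,\qquad \|b'-b_*(g)\|_\Sigma\le3t\tau/p .$$
Together with (C.5), these bounds show that, on the event (C.1) and for small $c$,
$$\Big|\frac{\mathcal E(D_p(\bar g))}{\tau^2}-1\Big|+\frac{\|D_p(\bar g)-b_*(g)\|_\Sigma}\tau\le C\varepsilon(t).$$
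By Theorem 3.1(i) and (iii), (4.2) fails with probability at most $5\sqrt{4\pi n}\,e^{-t^2}\le18\sqrt n\,e^{-t^2}$.

### C.4. The Rate in the Proportional Regime

By (C.6), $B\le t_1+\sqrt{2t_1S\kappa'\omega}\le2t_1+S\kappa'\omega/2$. Then (C.5) gives
$$|z-z'|\le2t_1+\tfrac32S\kappa'\omega .$$
If $t_1\le z'/8$ and $\kappa'\omega\le1/6$, it follows that $z\ge2z'/5$, and hence $\zeta(\bar g)\ge\zeta_*/4$.

Suppose that $d/n$, $\kappa$ and $n/\zeta_*$ are at most $C_0$. For large $n$, both conditions hold on the event (C.1) with $t=c_0\sqrt n$, where $c_0>0$ depends only on $C_0$. So the bound (3.6) is at most $\pi\sqrt{2C_0}$, except on a set of Gaussian measure at most $5e^{-c_0^2n}$.

For each fixed $t\ge\sqrt{\log(3+2C_0)}$ and large $n$, (4.2) therefore fails with probability at most
$$5\pi\sqrt{2C_0}\,e^{-t^2}+18\sqrt n\,e^{-c_0^2n}.$$
Since $\varepsilon(t)=O(t/\sqrt n)$, the last assertion of the theorem follows. ∎

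## Appendix D. Proofs for Section 5

### D.1. Proof of Theorem 5.1

Fix $x$ with $w\neq0$ and $\alpha\ne0$, and let $F=T(x)+(u,-v,0)$. Put $P_e=I-ee^T$ and $P_f=I-ff^T$.

*The primary problem.* Decompose $G=G_0+\widetilde G$, where
$$\widetilde G=P_fGP_e,\qquad G_0=z\,fe^T+h_\perp e^T-fg_\perp^T.\tag{D.1}$$
The variables $z\sim\mathcal N(0,1)$, $h_\perp\sim\mathcal N(0,P_f)$, $g_\perp\sim\mathcal N(0,P_e)$ and $\widetilde G$ are independent. We have
$$(u,v)=(G_0^T\alpha,\ G_0w),\qquad F'=M+\mathsf S(\widetilde G),\qquad M:=T'(x)+\mathsf S(G_0).$$

Use orthonormal bases that contain $e$ and $f$. The coefficient $c_{kl}$ in (5.2) is then a sum of principal minors of $M$. These minors are obtained by deleting $k$ coordinates of $w$ orthogonal to $e$ and $l$ coordinates of $\alpha$ orthogonal to $f$. They are positive, because the symmetric part of $M$ is positive definite. We claim that
$$\mathbb E_{\widetilde G}\det\big(M+\mathsf S(\widetilde G)\big)=\sum_kk!\,c_{kk}.\tag{D.2}$$

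This follows by the argument of [12]. Each independent entry of $\widetilde G$ appears in two transposed positions, with opposite signs. In the permutation expansion, a monomial has nonzero mean only if it uses both positions of each such entry or neither. Each pair that is used forms a transposition, whose sign cancels the minus sign of the entries, so it contributes $1$. The pairs form a matching between $k$ coordinates of $w$ and $k$ coordinates of $\alpha$. The remaining factors sum to the complementary principal minor of $M$. There are $k!$ matchings between two given sets of size $k$, which proves (D.2).

*The auxiliary problem.* Write $h=pf+h_\perp$ and $g=qe+g_\perp$, where $p$ and $q$ are independent standard normal variables. The matrix $G_0=he^T-fg^T$ has the form (D.1) with $z=p-q$. Differentiating $A$ gives
$$(u,v)=(G_0^T\alpha,\ G_0w),\qquad F'=M+\operatorname{diag}(\zeta_1P_e,\ \zeta_2P_f,\ 0).$$
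On the convex set $O=\{p>0,\ q>0\}$, the symmetric part of $F'$ is positive definite. So $F$ is injective there and $\det F'>0$. By (5.3),
$$\Lambda\det F'=\sum_kc_{kk}(pq)^k.\tag{D.3}$$

*Comparison.* The map $(p,q)\mapsto(z,t)=(p-q,\ pq)$ is a bijection from $(0,\infty)^2$ onto $\mathbb R\times(0,\infty)$, with Jacobian $p+q$. Since $p^2+q^2=z^2+2t$,
$$\sqrt{2\pi}\,(p+q)\,\phi(p)\phi(q)\,dp\,dq=\phi(z)\,\exp(-t)\,dz\,dt .\tag{D.4}$$
Integrating (D.3) against $\exp(-t)\,dt$ gives exactly (D.2).

To apply Lemma A.1, we cut off the boundary of $O$. Let $\varphi\geq0$ be continuous with compact support in $\{w\ne0,\ \alpha\ne0\}$. Let $\vartheta:(0,\infty)\to[0,1]$ be continuous with compact support, and put
$$\Theta=\frac{\sum_kc_{kk}\int_0^\infty\vartheta(t)\,t^k\exp(-t)\,dt}{\sum_kk!\,c_{kk}}\in[0,1].$$
This is a continuous function of $(x,u,v)$, because
$$G_0=\frac{ve^T}{\|w\|}+\frac{fu^T}{\|\alpha\|}-\frac{\alpha^Tv}{\|w\|\|\alpha\|}\,fe^T .$$

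Apply Lemma A.1 to the primary field with $\psi=\Theta\varphi$. Apply it also to the auxiliary field on $O$, with $\psi=\sqrt{2\pi}\,(p+q)\Lambda\,\vartheta(pq)\,\varphi$. By (D.2)–(D.4), the expectations under the integral agree for every $x$ and $\delta$. Hence
$$\mathbb E\big[\Theta(Y)\varphi(Y)\big]=\sqrt{2\pi}\ \mathbb E\big[(p+q)\Lambda\,\vartheta(pq)\,\varphi(\widetilde Y)\big].$$
Let $\vartheta\uparrow1$, so that $\Theta\uparrow1$. Monotone convergence gives (5.4) for these $\varphi$, and therefore for all nonnegative Borel $\varphi$ as in the theorem. ∎

### D.2. Proof of Corollary 5.2

By Lemma A.2 and a diagonal argument, there are $\mu_j,\eta_j\to0$ such that the primary solutions $Y_j$ for $T_{\mu_j,\eta_j}$ converge in probability to $Y$, on the event that $Y$ exists. Let $\widetilde Y_j$ be the corresponding auxiliary solutions in $O$.

Let $\mathcal S$ be the set of auxiliary solutions for $T$ with $w\neq0$, $\alpha\ne0$, $h^T\alpha\ge0$ and $g^Tw\ge0$. The graph of $T$ is closed, so $\mathcal S$ is relatively closed in $\{w\ne0,\ \alpha\ne0\}$. By (A.1), every limit point of $(\widetilde Y_j)$ in this open set belongs to $\mathcal S$.

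First let $\mathcal A$ be compact. Let $\mathcal A_\delta$ be its closed $\delta$-neighborhood, with $\delta$ small enough that it avoids $w=0$ and $\alpha=0$. Put $U=\|g\|+\|h\|$. Theorem 5.1 and the reverse Fatou lemma give
$$\mathbb P(Y\in\mathcal A)\le\liminf_j\mathbb P(Y_j\in\mathcal A_\delta)\le\sqrt{2\pi}\ \mathbb E\big[U\,\mathbf 1\{\mathcal S\cap\mathcal A_\delta\ne\emptyset\}\big].$$
Letting $\delta\downarrow0$ and using compactness, we obtain
$$\mathbb P(Y\in\mathcal A)\le\sqrt{2\pi}\ \mathbb E\big[U\,\mathbf 1\{\mathcal S\cap\mathcal A\ne\emptyset\}\big].\tag{D.5}$$
Inner regularity extends (D.5) to Borel sets. The event on the right is a projection of a Borel set, so it is measurable for the completed Gaussian measure.

If $Q=0$, we are done. Otherwise, note that $U$ is $\sqrt2$-Lipschitz and $\mathbb EU\le\sqrt n+\sqrt d$. Hence $\mathbb E\exp(\lambda(U-\mathbb EU))\le\exp(\lambda^2)$ for $\lambda>0$. By Jensen's inequality, the conditional mean of $U$ on an event of probability $Q$ is at most $\mathbb EU+\lambda+\lambda^{-1}\log(1/Q)$. Optimizing over $\lambda$ and substituting into (D.5) proves the corollary. ∎

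## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, *Living on the edge: Phase transitions in convex programs with random data*, Inf. Inference, 3 (2014).

[2] K. Asgari, A. Montanari, and B. Saeed, *Local minima of the empirical risk in high dimension: General theorems and convex examples*, preprint, 2025.

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[4] H. Bastani, *Predicting with proxies: Transfer learning in high dimension*, Management Sci., 67 (2021).

[5] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[6] P. C. Bellec and C.-H. Zhang, *Debiasing convex regularized estimators and interval estimation in linear models*, Ann. Statist., 51 (2023).

[7] D. Boharon and Y. Dar, *Transfer learning of linear regression with multiple pretrained models: Benefiting from more pretrained models via overparameterization debiasing*, arXiv:2602.16531, 2026.

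[8] M. Celentano, A. Montanari, and Y. Wei, *The Lasso with general Gaussian designs with applications to hypothesis testing*, Ann. Statist., 51 (2023).

[9] C. Cheng and A. Montanari, *Dimension free ridge regression*, Ann. Statist., 52 (2024).

[10] Y. Dar, D. LeJeune, and R. G. Baraniuk, *The common intuition to transfer learning can win or lose: Case studies for linear regression*, arXiv:2103.05621.

[11] M. Dereziński, F. Liang, and M. W. Mahoney, *Exact expressions for double descent and implicit regularization via surrogate random design*, NeurIPS, 2020.

[12] C. D. Godsil and I. Gutman, *On the matching polynomial of a graph*, in Algebraic Methods in Graph Theory, North-Holland, 1981.

[13] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math., 50 (1985).

[14] Q. Han, *Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions*, Ann. Statist., 51 (2023).

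[15] A. Javanmard and A. Montanari, *Hypothesis testing in high-dimensional regression under the Gaussian random design model: Asymptotic theory*, IEEE Trans. Inform. Theory, 60 (2014).

[16] S. Li, T. T. Cai, and H. Li, *Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality*, J. R. Stat. Soc. Ser. B, 84 (2022).

[17] B. Loureiro, C. Gerbelot, H. Cui, S. Goldt, F. Krzakala, M. Mézard, and L. Zdeborová, *Learning curves of generic features maps for realistic datasets with a teacher-student model*, NeurIPS, 2021.

[18] A. Maillard, G. Ben Arous, and G. Biroli, *Landscape complexity for the empirical risk of generalized linear models*, Mathematical and Scientific Machine Learning, 2020.

[19] A. W. Marcus, D. A. Spielman, and N. Srivastava, *Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem*, Ann. of Math., 182 (2015).

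[20] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[21] M. B. McCoy and J. A. Tropp, *From Steiner formulas for cones to concentration of intrinsic volumes*, Discrete Comput. Geom., 51 (2014).

[22] L. Miolane and A. Montanari, *The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning*, Ann. Statist., 49 (2021).

[23] M. Stojnic, *A framework to characterize performance of LASSO algorithms*, arXiv:1303.7291, 2013.

[24] J. E. Taylor, *A Gaussian kinematic formula*, Ann. Probab., 34 (2006).

[25] C. Thrampoulidis, S. Oymak, and B. Hassibi, *Regularized linear regression: A precise analysis of the estimation error*, COLT, 2015.

[26] Q. Zhou, *Monte Carlo simulation for Lasso-type problems by estimator augmentation*, J. Amer. Statist. Assoc., 109 (2014).
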